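# The Price of Linearization in Chance-constrained Multi-robot Games with Integrator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how conservative the linear quadratic Gaussian approach to multi-robot collision avoidance is. We consider $N$ noisy $k$-th order integrators in dimension $d\ge 2$ and continuous time. They track well-separated nominal trajectories of bounded speed inside a box, and they share one joint chance constraint. For large teams and long horizons, we find the least cost per robot and unit time up to constant factors. With the exact nonconvex constraint, it is a tracking term plus the reciprocal of a mean free time. At fixed density, this order does not depend on $N$, the horizon $T$ or the risk $\epsilon\le 1/2$. Half-spaces chosen a time $h$ in advance cost as much as inflating the robots to the distance that the noise covers in time $h$, capped at their spacing. Affine feedback costs at least a multiple of $\log^{1/(2k-1)}(NT/\epsilon)$, even with the exact constraint. For small tracking weights, each of these two restrictions therefore loses an unbounded factor. The lower bounds hold for all feasible policies, and hence for all generalized Nash equilibria. Approximate equilibria in disturbance-feedback policies attain the same orders.

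## I. Introduction

Robots that share a workspace must stay apart although their motion is uncertain. A joint chance constraint expresses this requirement by bounding the probability that any collision occurs during the mission. The constraint is nonconvex, and the best policies under it are nonlinear.

Two restrictions make the problem tractable. The first replaces each distance constraint by a half-space [4], [5]. The second allows only affine feedback, which keeps the state Gaussian. Ren, Salizzoni, Gürsoy and Kamgarpour [1] combined both in a chance-constrained linear quadratic Gaussian (LQG) game, and proposed dual ascent to compute a generalized Nash equilibrium (GNE). Related work uses iterative linearization [2], convex inner approximations [3], or affine policies with a team-wide risk budget [6].

These restrictions are known to be conservative, and the conservatism of individual collision checks has been measured numerically [7]. To our knowledge, the loss relative to the best safe policy of a team has not been determined. It has thus been unclear whether better reference trajectories, risk allocations or feedback gains could remove it.

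One special case of the unrestricted problem is classical. For single integrators without a tracking cost, the least long-run cost of never colliding is the ground-state energy of a gas of hard-sphere bosons. Dyson [8] and Lieb and Yngvason [9], [10] determined this energy at low density in three and two dimensions. Their analysis concerns a self-adjoint operator. It does not cover robots with inertia, adaptively chosen half-spaces or affine policies.

For integrators of any order that track well-separated trajectories of bounded speed, and for large teams and long horizons, our contributions are the following.

- We determine the order of the optimal cost when the half-spaces are chosen a time $h$ in advance (Theorem 1). The case $h=0$ is the exact problem. The case $h=\infty$ covers every convex inner approximation that is fixed before the mission.
- We determine the order of the optimal cost of affine feedback, with arbitrary memory and communication (Theorem 2). At fixed density, this cost diverges with the team size, whereas the unrestricted cost stays bounded.
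- We show that policies with regulator gains and multiplier-dependent offsets, the form used in [1], become unsafe in large teams for every choice of the multipliers (Corollary 1).

*Notations:* We write $|\cdot|$ for the Euclidean norm, $B_\varrho$ for the ball of radius $\varrho$ about the origin, and $\mathrm{KL}$ for relative entropy. Positive constants $c,C$ may change between lines. They depend only on $d$, $k$ and the speed bound $V$ below. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Problem Formulation

Fix integers $k\ge1$ and $d\ge2$, and let $H=k-\tfrac12$. Robot $i\in\{1,\dots,N\}$ has position $p^i_t=z^i_t+q^i_t\in\mathbb R^d$, where $z^i$ is a given nominal trajectory. The tracking error is a $k$-th order integrator:

$$q^i_t=\int_0^t\frac{(t-t')^{k-1}}{(k-1)!}\,dy^i_{t'},\qquad dy^i_t=u^i_t\,dt+dw^i_t. \tag{1}$$

The $w^i$ are independent standard Brownian motions. The input $u^i$ corrects the velocity if $k=1$ and the acceleration if $k=2$. The state $x^i$ consists of $q^i$ and its first $k-1$ derivatives.

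The workspace is $\mathcal X=[-L,L]^d$ with $L=N^{1/d}$. Thus the typical spacing between robots and the noise intensity are of order one, which can be arranged by rescaling length and time. The safety distance $r$ is measured in these units. The robots share the constraint

$$\mathbb P\big(p^i_t\in\mathcal X\ \text{and}\ |p^i_t-p^j_t|\ge r\ \ \text{for all } i\ne j,\ t\le T\big)\ge1-\epsilon. \tag{2}$$

For a tracking weight $\omega\ge0$, robot $i$ minimizes

$$\mathcal J^i=\frac1T\,\mathbb E\int_0^T\Big(\tfrac12|u^i_t|^2+\omega|q^i_t|^2\Big)dt. \tag{3}$$

A *policy* $u^i$ is a square-integrable process that is progressively measurable with respect to the noises of all robots. This is causal disturbance feedback. Every state feedback with a strong closed-loop solution and finite cost generates such a policy.

**Assumption 1.** We have $0<r\le\frac12$ and $0<\epsilon\le\frac12$. The nominal trajectories are $V$-Lipschitz, stay in $[-L/2,L/2]^d$, and satisfy $|z^i_t-z^j_t|\ge1$ for $i\neq j$.

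Assumption 1 is in force throughout. Distinct points of a unit grid satisfy it for every $N$.

### A. Two tractable restrictions

A *rule with lead time* $h\in[0,\infty]$ specifies unit vectors $e^{ij}_t$ as progressively measurable functions of the state history up to time $\max\{t-h,0\}$. It replaces (2) by

$$\mathbb P\big(p^i_t\in\mathcal X\ \text{and}\ \langle e^{ij}_t,p^i_t-p^j_t\rangle\ge r\ \ \text{for all } i\ne j,\ t\le T\big)\ge1-\epsilon. \tag{4}$$

Constraint (4) implies (2). For $h=0$, the rule that points along $p^i_t-p^j_t$ recovers (2) exactly. A finite $h>0$ models online relinearization with latency $h$.

For $h=\infty$, the half-spaces are fixed offline, as in [1]. This case covers every convex set of collision-free trajectories, because the image of such a set under $p\mapsto p^i_t-p^j_t$ is convex and misses the interior of $B_r$. Allocating the risk among the individual constraints only shrinks the feasible set further.

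A policy is *affine* if

$$u^i_t=\bar u^i_t+\sum_j\int_0^tM^{ij}(t,t')\,dw^j_{t'}$$

with deterministic $\bar u^i$ and $M^{ij}$. This class contains affine state feedback, and it makes the state process Gaussian.

Let $J_h$ be the infimum of $\frac1N\sum_i\mathcal J^i$ over all rules with lead time $h$ and all policies satisfying (4). Let $J^{\rm aff}_h$ be the same infimum over affine policies. Both are nondecreasing in $h$.

### B. Equilibria

**Definition 1.** For a given rule, a *$\delta$-GNE* is a profile of policies satisfying (4) in which no robot can lower its cost by more than $\delta$ by changing its own policy while preserving (4).

**Lemma 1.** If $J_h<\infty$, then for every $\delta>0$ some rule with lead time $h$ admits a $\delta$-GNE with average cost at most $J_h+\delta$. The same holds for $J_h^{\rm aff}$ in the game restricted to affine policies.

*Proof.* Take a rule and a feasible profile with total cost at most $NJ_h+\delta$. A deviation leaves the inputs and costs of the other robots unchanged. If it is feasible, the total cost remains at least $NJ_h$, so the deviating robot gains at most $\delta$. The affine case is identical. ∎

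Every equilibrium is feasible, so none has average cost below $J_h$. Hence $J_h$ is also the cost of the best approximate equilibria.

## III. Determining the Cost of Safety

We first treat general policies and then affine policies. Let $\mathbb P_0$ be the law of $y=(y^1,\dots,y^N)$ when $u=0$. We use two known facts. Every profile satisfies Föllmer's entropy bound [11]

$$\mathrm{KL}\big(\mathrm{Law}(y)\,\|\,\mathbb P_0\big)\le\tfrac12\,\mathbb E\int_0^T|u_t|^2dt. \tag{5}$$

Every bounded measurable functional $F$ satisfies the Boué–Dupuis formula [12]

$$-\log\mathbb E_0\,e^{-F}=\inf_u\ \mathbb E\Big[F(y)+\tfrac12\int_0^T|u_t|^2dt\Big]. \tag{6}$$

By truncation, the inequality "$\le$" in (6) holds for every $F\ge0$.

### A. General policies

Define the *effective radius* $a=\min\{1,\max\{r,h^H\}\}$. Up to a constant, $h^H$ is the distance that the noise moves a robot in time $h$. Define the *mean free time*

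$$\tau=\begin{cases}a^{-(d-1)/H},&k\ge2,\\ a^{-(d-2)},&k=1,\ d\ge3,\\ \log(e/a),&k=1,\ d=2.\end{cases} \tag{7}$$

In a time of this order, a ball of radius $a$ driven by the noise alone sweeps out a unit volume. Note that $\tau\ge1$.

The lower bound rests on the following estimate for uncontrolled robots.

**Lemma 2.** There is a constant $C_0$ such that, if $L\ge C_0\tau^H$ and $T\ge3\tau$, then for every rule with lead time $h$ the event in (4) has $\mathbb P_0$-probability at most $\exp(-cNT/\tau)$.

For the upper bound, we start from a policy that forgets each disturbance after a time $s$. Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Set $K(t)=\chi(t/s)\,t^{k-1}/(k-1)!$. The *tube policy with memory $s$* and its tracking error are

$$u^i_t=\int_0^tK^{(k)}(t-t')\,dw^i_{t'},\qquad q^i_t=\int_0^tK(t-t')\,dw^i_{t'}. \tag{8}$$

Call $I_n=[ns,(n+1)s]$, for $0\le n<\lceil T/s\rceil$, the *blocks*. Where needed, we continue the noise beyond $T$ and keep $z^i$ constant there. Brownian scaling and the Gaussian tail of the supremum give, uniformly in $t$ and $n$,

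$$\mathbb E|u^i_t|^2\le \frac Cs,\qquad \mathbb E|q^i_t|^2\le Cs^{2H},\qquad \mathbb P\Big(\sup_{I_n}|q^i|>\lambda s^H\Big)\le Ce^{-c\lambda^2}. \tag{9}$$

We call a finite family of events *sparse* if it has the following two properties.

- Each event is attached to one block $I_n$ and to one or two robots. It is determined by the noise increments of these robots on $[(n-1)s,(n+2)s]$.
- For each robot and block, the probabilities of the attached events sum to at most $1/40$.

**Lemma 3.** Let $s\le T$ and fix a rule with lead time $h$. Suppose that, under the tube policy, the event in (4) holds whenever no event of a sparse family occurs. Then $J_h\le C(s^{-1}+\omega s^{2H})$.

**Lemma 4.** If $L\ge\tau^H$ and $T\ge\tau$, the hypotheses of Lemma 3 can be met with $s\asymp\min\{\tau,\omega^{-1/(2k)}\}$.

Lemmas 2–4 are proved in Appendices A–C.

**Theorem 1.** There is a constant $C_0$ such that, under Assumption 1, if $L\ge C_0\tau^H$ and $T\ge3\tau$, then

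$$J_h\asymp\omega^{1/(2k)}+\frac1\tau .$$

*Proof.* The upper bound follows from Lemmas 3 and 4, because $\omega s^{2H}=\omega s^{2k}/s\le C/s$.

For the lower bound, fix a rule and a feasible profile. Let $S$ be the event in (4), and let $\lambda=cNT/\tau$ be the exponent in Lemma 2. For $F=\lambda\mathbf 1_{S^c}$ we have $\mathbb E_0e^{-F}\le2e^{-\lambda}$. Hence (6) gives

$$\tfrac12\,\mathbb E\int_0^T|u_t|^2dt\ge(1-\epsilon)\lambda-\log2\ge\lambda/4$$

when $C_0$ is large. Thus $J_h\ge c/\tau$.

Now put $s=\omega^{-1/(2k)}$. If $s>T$, then $\omega^{1/(2k)}\le1/\tau$ and we are done. Otherwise, take $F=\omega\sum_i\int_0^T|q^i_t|^2dt$. Under $\mathbb P_0$ and given the past, $q^i$ on an interval of length $s$ is a known function plus a centered Gaussian process.

By Anderson's inequality [16], shifting a centered Gaussian measure cannot increase the mass of a symmetric convex set. So the conditional expectation of $\exp(-\omega\int|q^i|^2)$ over this interval is largest when the known function is zero. Since $\omega s^{2k}=1$, scaling shows that this largest value is a constant less than one. Therefore $\mathbb E_0e^{-F}\le\exp(-cN\lfloor T/s\rfloor)$, and (6) gives $J_h\ge c/s$. ∎

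**Remark 1.** For $k=1$ and $h=\omega=0$, Theorem 1 recovers the order of the Bose gas energy [8]–[10], without its sharp constant. In general, it separates two length scales. Under the exact constraint, it suffices to hold each robot within about one mean free path $\tau^H$ of its nominal position and to resolve the few conflicts that arise. With half-spaces fixed offline, no policy is cheaper, up to a constant, than holding each robot within the much smaller spacing between robots.

### B. Affine policies

An affine controller can correlate the robots, so a large expected number of collisions does not by itself make a collision likely. We show that a controller of moderate effort must leave independent noise in a constant fraction of the robots.

The tool is a block form of the restricted invertibility principle of Bourgain and Tzafriri [15]; see also [17]. Appendix D gives a direct proof.

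**Lemma 5.** Let $\Sigma\succeq0$ be a $dN\times dN$ matrix, divided into $d\times d$ blocks, with $m$ eigenvalues below $\frac12$. There is a set $S$ of at least $(N-4m)/3$ block indices such that $\Sigma_{SS}\succeq\frac14I$.

Define the *feedback effort* of a profile by

$$\mathcal E=\frac1{2NT}\,\mathbb E\int_0^T|u_t-\mathbb Eu_t|^2dt.$$

It is at most the average cost. Let $\Lambda=\log(NT/\epsilon)$.

**Theorem 2.** Let Assumption 1 hold, with $L\ge16$ and $T\ge1$.

(a) Under any affine profile, the event in (2) has probability at most

$$\exp\big(-c\,NTr^d\,e^{-C\mathcal E^{2k-1}}\big). \tag{10}$$

(b) There is a constant $C_0$ such that, if $NT\ge C_0r^{-2d}$, then for every $h\in[0,\infty]$,

$$J^{\rm aff}_h\asymp\omega^{1/(2k)}+\Lambda^{1/(2k-1)}.$$

*Proof.* (a) Set $\eta=1/(1+400\mathcal E)$. Sample the states at times $n\eta$ for $1\le n\le M$, where $M=\lfloor T/\eta\rfloor\ge T/(2\eta)$. Given its previous sampled state, an uncontrolled robot has position covariance $\varsigma^2I$, where $\varsigma^2\asymp\eta^{2k-1}$ and $\varsigma\le1$.

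Under the affine profile, let $\varsigma^2\Sigma_n$ be the covariance of the stacked positions at time $n\eta$, given all earlier samples. It is deterministic because the process is Gaussian. The input $u-\mathbb Eu$ produces the same covariances. Apply (5) to this input, use the chain rule over the samples, and keep only the positions at each step. The formula for the relative entropy of two Gaussians gives

$$\sum_{n=1}^M\ \sum_{\lambda\in\mathrm{spec}\,\Sigma_n}\tfrac12(\lambda-1-\log\lambda)\le NT\mathcal E,$$

where eigenvalues are counted with multiplicity.

Each eigenvalue below $\frac12$ contributes more than $\frac1{11}$. If $m_n$ counts these eigenvalues, then

$$\sum_nm_n\le11NT\mathcal E\le22NM\eta\,\mathcal E\le NM/16.$$

Thus $m_n\le N/8$ for at least $M/2\ge T/4$ steps.

Fix such a step. Lemma 5 gives a set $S$ of at least $N/6$ robots with $(\Sigma_n)_{SS}\succeq\frac14I$. Given the earlier samples, their positions have the law of $(\zeta^i+\xi^i)_{i\in S}$, where the $\xi^i\sim\mathcal N(0,\varsigma^2I/4)$ are independent of each other and of $\zeta$. We condition on $\zeta$ and distinguish two cases.

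Suppose first that at least $N/12$ of the points $\zeta^i$ lie outside $\mathcal X$. Each of these robots is then outside $\mathcal X$ with probability at least $\frac12$, independently of the others.

Otherwise, at least $N/12$ of the points lie in $\mathcal X$. Divide $\mathcal X$ into $\lceil L/16\rceil^d\le N/64$ cubes of side at most $32$. We can form at least $N/30$ disjoint pairs whose points share a cube. These pairs collide independently, each with probability at least $cr^de^{-C/\varsigma^2}$.

In both cases, the step is safe with conditional probability at most $\exp(-cNr^de^{-C/\varsigma^2})$. Multiplying over the chosen steps and using $\varsigma^{-2}\le C(1+\mathcal E^{2k-1})$ proves (10).

(b) A feasible profile satisfies (2). Since $-\log(1-\epsilon)\le2\epsilon$, part (a) gives

$$C\mathcal E^{2k-1}\ge\log\frac{cNTr^d}{2\epsilon}\ge\frac\Lambda2$$

for large $C_0$. The lower bound $c\,\omega^{1/(2k)}$ was shown in the proof of Theorem 1 when $\omega^{-1/(2k)}\le T$, without using any constraint. In the remaining case, $\omega^{1/(2k)}\le1\le\Lambda^{1/(2k-1)}$.

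For the upper bound, use the tube policy, which is affine. Take $s=\min\{\omega^{-1/(2k)},\theta\Lambda^{-1/(2k-1)}\}$ with a small constant $\theta$. By (9), some $|q^i_t|$ exceeds $\frac14$ with probability at most $CN(T/s)\exp(-cs^{-2H})\le\epsilon$. Outside this event, the constraints in (4) hold with $e^{ij}_t$ pointing along $z^i_t-z^j_t$. By (9), the cost is at most $C/s$. ∎

In the reformulated game of [1], the multipliers enter through terms that are linear in the state. They change the offsets of the equilibrium policy but not its gains. For the decoupled costs (3), these gains are those of the single-robot linear quadratic regulator.

**Corollary 1.** Under the hypotheses of Theorem 2(a), let $u^i_t=-\Gamma_tx^i_t+\alpha^i_t$. Here $\Gamma_t$ is the regulator gain for (3), and the $\alpha^i$ are arbitrary deterministic square-integrable offsets. Then the event in (2) has probability at most

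$$\exp\big(-cNTr^de^{-C\omega^{H/k}}\big).$$

*Proof.* The input $u^i-\mathbb Eu^i$ is the optimal unconstrained input. Comparing it with the tube policy of memory $\omega^{-1/(2k)}$ gives $\mathcal E\le C\omega^{1/(2k)}$, and $\mathcal E=0$ if $\omega=0$. Now apply (10). ∎

**Remark 2.** Fix $\omega$ and $r$, and let $N$ and $T$ grow. By Corollary 1, the probability of a safe mission tends to zero for every choice of multipliers. By Theorem 1, the original problem remains feasible at bounded cost for every $\epsilon>0$.

## IV. Case Studies

We now evaluate the theorems for four common robot models.

### A. Ground and aerial robots

Table I lists the orders for $\omega=0$, with $N$ and $T$ large enough for both theorems.

**Table I.** Order of the least cost per robot and unit time.

| Restriction | $k=2,\ d=2$ | $k=2,\ d=3$ | $k=1,\ d=2$ | $k=1,\ d=3$ |
|---|---|---|---|---|
| None | $r^{2/3}$ | $r^{4/3}$ | $1/\log(e/r)$ | $r$ |
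| Half-spaces, $r^{1/H}\le h\le1$ | $h$ | $h^2$ | $1/\log(e/h)$ | $h^{1/2}$ |
| Half-spaces fixed offline | $1$ | $1$ | $1$ | $1$ |
| Affine policies, any $h$ | $\Lambda^{1/3}$ | $\Lambda^{1/3}$ | $\Lambda$ | $\Lambda$ |

Consider planar robots with acceleration inputs. Offline half-spaces lose a factor of order $r^{-2/3}$, which grows as the robots become small relative to their spacing. Affine feedback loses a further factor of order $\Lambda^{1/3}$.

The table has two consequences for design. First, as long as the policy is affine, even an exact treatment of the chance constraint gains only a constant factor. Second, with nonlinear policies, half-spaces lose only a constant factor if they are updated quickly enough. In physical units, with noise intensity $\sigma$ and safety distance $R$, it suffices that $\sigma h^{k-1/2}\le R$.

### B. Limitations

The constants are not optimized, so the results do not quantify the loss for a few robots. The loss also disappears under stiff tracking: half-spaces cost only a constant factor when $\omega\ge1$.

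The model has continuous time, unbounded inputs, and noise in the input channel. The efficient policy in Lemma 3 is centralized, and its construction is not an algorithm. Replanning an affine controller online generally yields a nonlinear policy, to which only Theorem 1 applies.

Lemma 1 concerns disturbance-feedback deviations. The lower bounds also cover state-feedback equilibria, but we have not shown that a state-feedback equilibrium attains the upper bounds.

## V. Conclusion

For large teams of noisy integrators tracking well-separated trajectories, we determined the order of the cost of a joint collision chance constraint. We did so for the exact problem, for half-spaces with any lead time, and for affine feedback. With small tracking weights, offline half-spaces and affine feedback each lose an unbounded factor, and no tuning within these classes removes the loss. It remains open to attain the optimal order with a computable distributed policy, and to determine the cost of state-feedback equilibria of the exact game.

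## Appendix

### A. Proof of Lemma 2

Decreasing $h$ enlarges the class of rules. We may therefore assume that either $h=0$ and $a=r$, or $0<h\le1$ and $a=h^H$. Put

$$t_*=\begin{cases}\tau,&k\ge2,\\1,&k=1,\end{cases}\qquad \ell=t_*^H,\qquad N_*=Nt_*/\tau.$$

The hypothesis on $L$ gives $N_*\ge C_0$. We show that, given any past, the constraints hold on a window of length $3t_*$ with probability at most $e^{-cN_*}$. Multiplying over $\lfloor T/(3t_*)\rfloor$ windows then proves the lemma.

Shift time so that the window is $[0,3t_*]$, and condition on the past. Under $\mathbb P_0$, the robots move independently. Let $\mathcal F_t$ denote the state history, and define the prediction

$$g^i_t=\mathbb E_0[p^i_{t+h}\mid\mathcal F_t]=z^i_{t+h}+\sum_{m=0}^{k-1}\frac{h^m}{m!}\frac{d^mq^i_t}{dt^m}.$$

*Step 1: Groups of nearby robots.* Let $\bar p^i$ be the mean of $p^i_{t_*+h}$. If at least $N/2$ of these means lie outside $\mathcal X$, the box constraints hold with probability at most $2^{-N/2}$, and we are done.

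Otherwise, divide $\mathcal X$ into at most $(L/(4\ell))^d$ cubes of side at most $16\ell$. Among the robots whose means share a cube, form disjoint groups of size $n=\lceil2\ell^d\rceil\le 3\ell^d$. This leaves out at most $3N/16$ of the robots with means in $\mathcal X$, so the groups contain at least $N/4$ robots.

Two robots of one group have a *near miss* if $|g^i_t-g^j_t|\le a/2$ for some $t\in[t_*,2t_*]$.

*Step 2: Random translations.* The state at time $t_*$ is a nondegenerate Gaussian. Regress $q^i_{t_*}$ on the other state components. By scaling, the residual is $\ell Z^i$ with $Z^i\sim\mathcal N(0,c_0I)$, where $c_0>0$ depends only on $k$. Hence

$$g^i_t=\ell\,(Z^i+\zeta^i_t),\qquad t\ge t_*,$$

with $Z^i$ independent of the continuous process $\zeta^i$.

Put $\varrho=a/(2\ell)$. Let $\Omega_{ij}$ be the closed $\varrho$-neighborhood of the curve $\{\zeta^i_t-\zeta^j_t:t\in[t_*,2t_*]\}$. A near miss occurs exactly when $Z^j-Z^i\in\Omega_{ij}$. We claim that, with probability at least $\frac12$,

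$$\mathrm{vol}(\Omega_{ij}\cap B_C)\ge\begin{cases}c/n,&k\ge2,\\ c/\tau,&k=1.\end{cases} \tag{11}$$

The starting point of the curve has bounded mean and variance, so it lies in a fixed ball with probability at least $0.9$.

Suppose $k\ge2$. The total increment of the curve is Gaussian with covariance at least $cI$. Its norm therefore exceeds some constant $c'$ with probability at least $0.9$. In that case the curve has points at distances $0,2\varrho,4\varrho,\ldots\le c'$ from its start. The $\varrho$-balls about these points have disjoint interiors and total volume at least $c\varrho^{d-1}$. Since $\ell=a^{-(d-1)}$, we have $\varrho^{d-1}\asymp\ell^{-d}\asymp1/n$.

Suppose $k=1$. The curve is a Brownian motion with a bounded drift, run for unit time. It stays in a fixed ball with probability at least $0.9$. Let $o(x)$ be the time it spends within distance $\varrho$ of $x$. Then $\int o\asymp a^d$, and

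$$\mathbb E\int o^2\le Ca^d\int_0^1\min\{1,a^dt^{-d/2}\}\,dt\le Ca^{2d}\tau.$$

The Cauchy–Schwarz inequality gives $\mathrm{vol}\,\Omega_{ij}\ge(\int o)^2/\int o^2$. By Markov's inequality, this is at least $c/\tau$ with probability at least $0.9$. This proves (11).

*Step 3: Many near misses.* Call a set of robots a *cover* if it meets every pair that has a near miss. We show that, for some constant $\beta>0$, a cover of size at most $\beta N_*$ exists with probability at most $e^{-cN_*}$.

If $k=1$, then $n=2$ and the groups are at least $N/8$ independent pairs. By (11), each has a near miss with probability at least $c/\tau$. The Chernoff bound proves the claim.

If $k\ge2$, we use Suen's inequality in Janson's form [14]. Let $X_\alpha$ be finitely many indicators with a dependency graph, meaning that disjoint subfamilies with no edge between them are independent. Then

$$\mathbb P(\text{all }X_\alpha=0)\le\exp(-\mu+\Delta e^{2\kappa}),$$

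where

$$\mu=\sum_\alpha\mathbb EX_\alpha,\qquad \Delta=\sum_{\{\alpha,\alpha'\}:\,\alpha\sim\alpha'}\mathbb EX_\alpha X_{\alpha'},\qquad \kappa=\max_\alpha\sum_{\alpha'\sim\alpha}\mathbb EX_{\alpha'}.$$

Fix a small constant $\nu$, and consider $i<j$ in one group. When (11) holds, let $\Omega'_{ij}$ be the intersection of $\Omega_{ij}$ with the smallest centered ball that gives it volume $\nu/n$. Otherwise, let $\Omega'_{ij}$ be empty. Put $X_{ij}=\mathbf 1\{Z^j-Z^i\in\Omega'_{ij}\}$.

We have $\mathbb EX_{ij}\ge c\nu/n$. Given all variables except $Z^j$, or all except $Z^i$, the conditional expectation of $X_{ij}$ is at most $C\nu/n$. Joining two pairs when they share a robot gives a dependency graph.

Fix a set of at most $N/16$ robots, and keep only the pairs that avoid it. At least $N(n-1)/16$ pairs remain. For this family,

$$\mu\ge c\nu N,\qquad \Delta\le C\nu^2N,\qquad \kappa\le C\nu.$$

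For small $\nu$, the fixed set is therefore a cover with probability at most $e^{-c_1N}$. Choose $\beta\le1/16$ so that there are at most $e^{c_1N/2}$ sets of size at most $\beta N$. Since $N_*=N$, a union bound proves the claim.

*Step 4: From near misses to violations.* If $h=0$, a near miss already violates the constraint, and Step 3 finishes the proof.

Let $h>0$. As $t$ runs through $[t_*,2t_*]$, select a pair at its first near miss, provided that neither robot has been selected before. Break ties in a fixed order. The selected pairs are disjoint, and their members form a cover.

Suppose that $(i,j)$ is selected at time $\sigma$. The vector $e^{ij}_{\sigma+h}$ is known at that time. The constraint at time $\sigma+h$ can hold only on the event

$$E_{ij}=\Big\{\big\langle e^{ij}_{\sigma+h},\,(p^i_{\sigma+h}-g^i_\sigma)-(p^j_{\sigma+h}-g^j_\sigma)\big\rangle\ge-a/2\Big\}.$$

Given $\mathcal F_\sigma$, the inner product is a centered Gaussian whose standard deviation is a fixed multiple of $h^H=a$. Thus $\mathbb P_0(E_{ij}\mid\mathcal F_\sigma)$ is a constant $\gamma\in(0,1)$.

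Let $Y^{ij}_t=1$ as long as the pair has not been selected, and $Y^{ij}_t=\mathbb P_0(E_{ij}\mid\mathcal F_t)/\gamma$ afterwards. This bounded martingale is a stochastic integral with respect to $w^i-w^j$ alone. Since the selected pairs are disjoint, the quadratic covariations of distinct $Y^{ij}$ vanish. Their product is therefore a martingale with mean one.

If $m$ pairs are selected and all constraints hold, the product ends at $\gamma^{-m}$. So the probability that all constraints hold and $m\ge\beta N_*/2$ is at most $\gamma^{\beta N_*/2}$. By Step 3, $m<\beta N_*/2$ has probability at most $e^{-cN_*}$. Since $N_*\ge C_0$ is large, the sum of the two bounds is at most $e^{-c'N_*}$. ∎

### B. Proof of Lemma 3

We use the Lovász local lemma [13, Lemma 5.1.1]. Suppose that each event $A$ is independent of the family of its non-neighbors. If there are $\pi_A\in[0,1)$ with $\mathbb P(A)\le \pi_A\prod_{A'\sim A}(1-\pi_{A'})$, then no event occurs with probability at least $\prod_A(1-\pi_A)$.

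In a sparse family, call two events neighbors if they share a robot and their block indices differ by at most two. The neighbors of any event have total probability at most $2\cdot5/40=1/4$. Hence $\pi_A=2\mathbb P(A)$ satisfies the hypothesis. The set $G$ of noise paths on which no event occurs has

$$\mathbb P(w\in G)\ge\exp\Big(-4\sum_A\mathbb P(A)\Big)\ge\exp(-NT/s).$$

Apply (6) on the horizon $3T$ with $F=\lambda\mathbf 1_{G^c}$. We obtain an adapted process $v$ such that $\tilde w=w+\int v\,dt$ satisfies

$$\lambda\,\mathbb P(\tilde w\notin G)+\tfrac12\,\mathbb E\int|v_t|^2dt\le2NT/s.$$

For large $\lambda$, this gives $\mathbb P(\tilde w\notin G)\le\epsilon$. Now use the input

$$u^i_t=v^i_t+\int_0^tK^{(k)}(t-t')\,d\tilde w^i_{t'}.$$

It produces $q^i_t=\int_0^tK(t-t')\,d\tilde w^i_{t'}$, which is the tube trajectory driven by $\tilde w$. Hence (4) holds.

By scaling, $\|K^{(k)}\|_{L^1}\le C$ and $\|K\|_{L^1}\le Cs^k$. Split $d\tilde w=dw+v\,dt$, and apply (9) to the first part and Young's convolution inequality to the second. This gives

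$$\mathbb E\int_0^T|u_t|^2dt\le CNT/s,\qquad \mathbb E\int_0^T|q_t|^2dt\le CNTs^{2H}.\qquad∎$$

### C. Proof of Lemma 4

Put $s=\min\{\theta\tau,\omega^{-1/(2k)}\}$. We choose the constant $\theta<1$ small, and then a constant $s_1\ge4$ large.

*Short memory: $s\le s_1$.* Reduce $s$ by a bounded factor so that, by (9), each event $\{\sup_{I_n}|q^i|>\frac14\}$ has probability at most $1/40$. These events form a sparse family. If none occurs, the constraints hold with $e^{ij}_t$ pointing along $z^i_t-z^j_t$. This rule is fixed offline.

*Long memory: $s>s_1$.* Here $\tau>s_1$, so $a$ is small. We may increase the lead time to $h=a^{1/H}<1$. For the box constraint, include the events $\{\sup_{I_n}|q^i|>L/2\}$. Each has probability at most $Cs^H/L\le C\theta^H$.

Divide each block into $\lceil s/h\rceil$ equal intervals. For $t$ in an interval that starts at $t_0$, define

$$\hat p^i_t=z^i_t+\int_0^{\max\{t_0-h,0\}}K(t-t')\,dw^i_{t'},\qquad \xi^i_t=p^i_t-\hat p^i_t.$$

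Let $e^{ij}_t$ point along $\hat p^i_t-\hat p^j_t$, with an arbitrary fixed choice if this vector is zero. Since $K^{(k)}$ vanishes on $[0,s/2]$, the noise up to any time can be recovered from the states up to that time. Thus this rule has lead time $h$.

The constraint for $(i,j)$ can fail on the interval only if, at some time $t$ in it,

$$|\hat p^i_t-\hat p^j_t|\le\varrho:=r+\sup|\xi^i-\xi^j|, \tag{12}$$

where the supremum is over the interval. The variable $\varrho$ is independent of the predictions on that interval, and its law does not depend on the pair. By scaling, $\mathbb E\varrho^m\le Ca^m$ for $1\le m\le d$.

We need one Gaussian estimate. For $D\sim\mathcal N(0,\varsigma^2I)$, any $\varsigma\ge0$ and any $b>0$,

$$\sum_{j\ne i}\mathbb E\Big[\big(1+|D|/\varsigma\big)\,\mathbf 1\{|D+z^i_t-z^j_t|\le b\}\Big]\le Cb^d, \tag{13}$$

where $|D|/\varsigma$ is read as zero if $\varsigma=0$.

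To see this for $b\ge\frac14$, note that separation allows at most $Cb^d$ nonzero indicators at once. For $b<\frac14$, the sum is zero if $\varsigma=0$. If $\varsigma>0$, the $j$-th term is at most $Cb^d\varsigma^{-d}\exp(-c|z^i_t-z^j_t|^2/\varsigma^2)$. The points $z^i_t-z^j_t$ are $1$-separated and have norm at least one, so comparison with a Gaussian integral gives (13).

*All cases except $(k,d)=(1,2)$.* Include the events (12) in the family. Write $\hat p^i_t-\hat p^j_t=z^i_t-z^j_t+D_t$. On the interval, $D$ is a smooth centered Gaussian process with independent, identically distributed coordinates. Its law does not depend on the pair. Moreover $\mathbb E|\dot D_t|^2\le Cs^{2H-2}$. If $\varsigma_t^2I$ is the covariance of $D_t$, regression gives

$$\mathbb E\big[|\dot D_t|\ \big|\ D_t\big]\le Cs^{H-1}\big(1+|D_t|/\varsigma_t\big).$$

If (12) occurs, the path $\hat p^i-\hat p^j$ either starts in $B_{2\varrho}$ or travels a distance at least $\varrho$ inside $B_{2\varrho}$. Condition on $\varrho$, and apply Markov's inequality and (13). The probabilities of (12), summed over $j$, are at most

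$$C\,\mathbb E\big[\varrho^d+\varrho^{d-1}h\,(s^{H-1}+1)\big].$$

Summing over the intervals of one block gives at most

$$C\big(sa^d/h+a^{d-1}(s^H+s)\big).$$

For $k\ge2$, we have $a/h=h^{H-1}\le1$, so this is at most $Ca^{d-1}s^H\le C\theta^H$. For $k=1$ and $d\ge3$, it is at most $Csa^{d-2}\le C\theta$. The family is therefore sparse for small $\theta$.

*The case $(k,d)=(1,2)$.* Put $b=\sqrt a$. For each robot and block, include two further events. The first is that $|\xi^i|>b$ somewhere in the block. By the sixth moment, its probability is at most $C(s/h)(a/b)^6\le Ca\log(e/a)$. The second is that $|u^i|>1$ somewhere in $[ns,(n+2)s]$. By scaling, its probability is at most $Cs^{-1/2}$. Both are small when $s_1$ is large.

If none of these events occurs, a violation for $(i,j)$ in $I_n$ implies the event

$$A_{ij}=\big\{\exists\,t\in I_n:\ |p^i_t-p^j_t|\le5b,\ \text{and}\ |u^i|,|u^j|\le1\text{ on }[t,t+1]\big\}.$$

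We include these events in the family. The tube inputs on $[t,t+1]$ are known at time $t$, so the first time $\sigma$ that realizes $A_{ij}$ is a stopping time.

For $b^2\le t\le1$, the vector $p^i_{\sigma+t}-p^j_{\sigma+t}$ is conditionally Gaussian, with covariance $2tI$ and mean of norm at most $C\sqrt t$. It lies in $B_b$ with probability at least $cb^2/t$. Hence the expected time that $p^i-p^j$ spends in $B_b$ during $[ns,(n+1)s+1]$ is at least $cb^2\log(1/a)\,\mathbb P(A_{ij})$.

By (13), these expected times sum over $j$ to at most $Csb^2$. Therefore

$$\sum_j\mathbb P(A_{ij})\le \frac{Cs}{\log(1/a)}\le C\theta,$$

and the family is again sparse for small $\theta$. ∎

### D. Proof of Lemma 5

The case $m=0$ is immediate. Otherwise, let the columns of $U\in\mathbb R^{dN\times m}$ be orthonormal eigenvectors for the eigenvalues below $\frac12$. Then $\Sigma\succeq\frac12(I-UU^\top)$. Let $U_i$ be the $i$-th block row of $U$, and set $A_i=U_i^\top U_i$ and $A_S=\sum_{i\in S}A_i$. The $A_i$ sum to the identity.Among the sets $S$ with $A_S\prec\frac12I$, which include the empty set, choose one that maximizes

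$$2^{|S|}\det\big(\tfrac12I-A_S\big).$$

Put $W=(\frac12I-A_S)^{-1}$.

For $i\in S$, comparison with $S\setminus\{i\}$ gives $1+\operatorname{tr}WA_i\le\det(I+WA_i)\le2$.

For $i\notin S$, we must have $\operatorname{tr}WA_i\ge\frac12$. Otherwise $S\cup\{i\}$ would be admissible, and $\det(I-WA_i)\ge1-\operatorname{tr}WA_i>\frac12$ would contradict maximality.

Combining the two bounds gives

$$2m=\operatorname{tr}W(I-2A_S)=\sum_{i\notin S}\operatorname{tr}WA_i-\sum_{i\in S}\operatorname{tr}WA_i\ge\frac{N-|S|}2-|S|.$$

Thus $|S|\ge(N-4m)/3$. Finally, $(UU^\top)_{SS}$ has the same nonzero eigenvalues as $A_S$. These are below $\frac12$, so $\Sigma_{SS}\succeq\frac14I$. ∎
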